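\documentclass[12pt]{article}

\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\ANY}{\mathsf{ANY}}
\newcommand{\CMO}{\mathsf{CMO}}
\newcommand{\LNS}{\mathsf{LNS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}

\begin{document}

\title{When experts hang up:\\ how many agents are left behind in random gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a gossip protocol $n$ agents, each holding a secret, exchange all the secrets they know in telephone calls.
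Those who have heard every secret are called experts.
It is known that gossip can fail if experts stop making and answering calls.
We ask how many agents then never become experts, and we answer this for uniformly random calls on the complete network, as $n\to\infty$.
The fraction left behind converges in distribution to a random variable $L$ with support $[0,1]$, which we give by an explicit formula.
With probability tending to one, the agents left behind all lack exactly one secret, and it is the same one.
If each new expert stays for one further call with a fixed probability below one, a positive fraction is still left behind.
If every expert stays for one further call, then the \emph{number} left behind converges in distribution, and the probability that everyone becomes an expert tends to $\E\sqrt{(1-L)/(1+L)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the gossip problem each of $n$ agents starts out with one secret, and the secrets travel by telephone: the two agents in a call tell each other every secret they know. An agent who has heard all $n$ secrets is an \emph{expert}. It is usually taken for granted that experts keep answering the telephone, although they have no secrets left to learn. We investigate what happens if they do not.

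\paragraph*{Survey of related work}
A central scheduler needs $2n-4$ calls to make $n\ge4$ agents experts~\cite{tijdeman,baker}. In the protocol $\ANY$ every call is permitted, and if the calls are drawn at random about $\frac32 n\ln n$ of them are needed~\cite{moon,boyd,haigh}. Casteigts, Raskin, Renken and Zamaraev~\cite{casteigts} give sharp thresholds for the stages of this process. In particular, the first expert and a typical expert both appear after $(1+o(1))\,n\ln n$ calls. In these works nobody stops answering.

Van Ditmarsch, Gattinger and Ramezanian~\cite{superexperts} introduced \emph{engaged} agents, who neither make nor answer calls. Their first proposal is that agents become engaged on becoming experts. They show by an example that this can block termination, and set it aside. They then let agents become engaged only once they are \emph{super experts}, that is, once they know that everyone is an expert. Under that rule every fair execution of $\ANY$ succeeds. The number of calls needed to make super experts is determined in~\cite{lucky}. We return to the first proposal. The example in~\cite{superexperts} does not tell us whether failure is likely, nor whether it typically hits two agents or nearly all of them. To our knowledge these questions have not been studied.

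Agents who leave when they are satisfied are familiar from peer-to-peer file sharing. Massouli\'e and Vojnovi\'c~\cite{coupon} study fluid limits for users who leave on completing a collection of coupons, including closed systems in which some users are left over. Hajek and Zhu~\cite{hajekzhu} describe the \emph{missing piece syndrome}, in which nearly all peers lack the same piece of a file. Zhu and Hajek~\cite{zhuhajek} show that such a system is stable if peers stay long enough to upload one more piece on average. These are the closest precedents for our results, and we take the idea of one further call from~\cite{zhuhajek}. In these models the number of pieces is fixed and a contact transfers one piece, and \cite{hajekzhu,zhuhajek} concern stability under a stream of arrivals. In gossip there are as many secrets as agents, each starts as a single copy, and a call transfers all that is known.

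In the classical rumour models, where a single rumour is spread by agents who lose interest in it, the fraction who never hear it tends to a constant, about $0.203$~\cite{daley,sudbury}. Our limit is random. It is determined by the few secrets that are slowest to get started. We describe these by a Poisson process, following the treatment of slow vertices in first passage percolation by Bhamidi and van der Hofstad~\cite{bhamidi}, which builds on Janson~\cite{janson}.

\paragraph*{Our contribution}
Call an agent \emph{stranded} if she never becomes an expert. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$, and let
\begin{equation}\label{eq:L}
L:=\exp\Bigl(-\int_0^\infty \bigl(e^{\Gamma_1s}-1\bigr)\Bigl(1-\prod_{j\ge2}\bigl(1-e^{-\Gamma_js}\bigr)\Bigr)\frac{ds}{s}\Bigr).
\end{equation}
For uniformly random calls on the complete network, and $n\to\infty$, we prove the following.
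\begin{itemize}
\item If experts become engaged at once, the stranded fraction converges in distribution to $L$. With probability tending to one all stranded agents lack one and the same secret, and no other (Theorem~\ref{thm:fraction}).
\item If each new expert takes one further call with a fixed probability $\theta<1$, the same holds with $L$ replaced by an explicit random variable $L_\theta>0$ (Theorem~\ref{thm:fraction}).
\item If every expert takes one further call, the number of stranded agents converges in distribution without any scaling. The limit is a Poisson variable with random mean $\xi^2L/(1-L)$, where $\xi$ is standard normal and independent of $L$ (Theorem~\ref{thm:onemore}).
\end{itemize}
There is therefore no law of large numbers for the first rule. Stranding less than one percent of the agents and stranding more than ninety-nine percent both keep a positive probability in the limit.

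\paragraph*{Examples}
Let there be four agents $a,b,c,d$, and let experts become engaged at once. The sequence $ab;cd;ac;bd$ makes everyone an expert. After $ab;ac;ad$, the example from~\cite{superexperts}, only $a$ and $d$ know the secret of $d$. Both are engaged, so $b$ and $c$ are stranded.

Now draw the calls at random, and disregard those in which nobody learns anything. Say the first call is $ab$. With probability $1/5$ the next is $cd$, and success is then certain. Otherwise we may assume that it is $bc$. Of the five calls that can follow, $ad$ makes success certain, whereas $ab$, $ac$, $bd$ and $cd$ make it impossible. So four agents succeed with probability $\frac15+\frac45\cdot\frac15=\frac9{25}$.

For many agents an informal calculation suggests what to expect. Suppose that everybody knows all secrets but two, and that these two are known to small fractions of the agents, in the ratio $w_1:w_2$ with $w_1<w_2$. Let $m$, $p$ and $q$ be the fractions who lack both, only the first, and only the second. Random calls give
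\[ \dot m=-m(p+q),\qquad \dot p=p(m-q),\qquad \dot q=q(m-p). \]
The quantity $(m+p)(p-q)/p$ is constant. At the start it is close to $1-w_1/w_2$, and at the end it equals $p$. So a fraction $1-w_1/w_2$ is stranded. The rarer secret can multiply only while its holders still lack the other one, and the outcome depends on how closely the two are matched. In the real process an unbounded number of secrets take part in this race. Our main step is to solve the resulting infinite system of equations exactly.

\paragraph*{Outline}
Section~\ref{sec:model} defines gossip with engaged experts and describes $L$. Section~\ref{sec:slow} determines which secrets are still missing when the experts appear. Section~\ref{sec:fluid} follows the process through the period in which they become engaged. Section~\ref{sec:results} treats the final calls and proves the two theorems. Section~\ref{sec:conclusion} gives an overview and open questions. Appendix~A proves a stability estimate.

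\section{Gossip with engaged experts}\label{sec:model}

\subsection{Calls and their semantics}

There are $n\ge4$ agents, any two of whom can call each other. Initially each knows only her own secret. The \emph{missing set} of an agent is the set of secrets that she does not know. An exchange of secrets replaces the missing sets of both agents by their intersection.

\begin{definition}[Engaged experts]\label{def:model}
Fix $\theta\in[0,1]$. Every expert is either \emph{lingering} or \emph{engaged}. A call involving an engaged agent has no effect on either agent. In any other call the two agents exchange all secrets they know, and in addition:
\begin{itemize}
\item a participant who was lingering becomes engaged;
\item a participant who becomes an expert in this call becomes lingering with probability $\theta$ and engaged otherwise, independently of everything else.
\end{itemize}
\end{definition}
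The case $\theta=0$ is the first proposal of~\cite{superexperts}. The direction of a call plays no role, and neither does the presence of a global clock.

\begin{definition}[Random execution]
In a \emph{random execution} of $\ANY$ the calls are independent and uniformly distributed over all pairs of agents. We write $X_n$ for the number of stranded agents. The execution is \emph{successful} if $X_n=0$.
\end{definition}
The state can change only finitely often, and almost surely every pair is drawn infinitely often. So the execution reaches a \emph{final state}, which no call can change. In it all stranded agents have the same missing set, and at most one agent is lingering.

\begin{observation}
For $\theta=0$ a successful call sequence exists if and only if $n$ is even. Experts are created in pairs, which gives one direction. For the other, let the two halves of the agents each share their secrets among themselves, and then match the halves.
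\end{observation}

We work in continuous time, where each unordered pair calls at the times of an independent Poisson process of rate $1/(n-1)$. This does not change the distribution of $X_n$. The \emph{classical process} uses the same calls, but nobody in it is ever engaged.

\begin{lemma}\label{lem:couple}
At any time, an agent who is not an expert in the classical process has the same missing set in both processes.
\end{lemma}
\begin{proof}
We use induction on the calls. Suppose that $a$ is not a classical expert after a call with $b$. Then neither was a classical expert before it. By induction each had the same non-empty missing set in both processes, so neither was engaged, and the call has the same effect in both.
\end{proof}

\subsection{The limit variable}

Write $\Gamma=(\Gamma_1,\Gamma_2,\dots)$. We always assume that $\Gamma_j/j\to1$, which holds almost surely. Put
\[ r(s):=1-\prod_{j\ge2}\bigl(1-e^{-\Gamma_js}\bigr),\qquad k(s):=\bigl(e^{\Gamma_1s}-1\bigr)\,r(s), \]
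so that $\ln(1/L)=\int_0^\infty k(s)\,ds/s$. Since $r(s)\le\min\{1,\sum_{j\ge2}e^{-\Gamma_js}\}$, there is a constant $C$, depending on $\Gamma_2,\Gamma_3,\dots$, such that for all $s>0$
\begin{equation}\label{eq:r}
e^{-\Gamma_2s}<r(s)\le Ce^{-\Gamma_2s}.
\end{equation}
Hence $k(s)=O(s)$ near zero, and $k$ decays exponentially at infinity.

\begin{proposition}\label{prop:L} \
\begin{enumerate}
\item Almost surely $0<L<1-\Gamma_1/\Gamma_2$.
\item The distribution of $L$ has no atoms and has support $[0,1]$.
\item $\displaystyle\E\ln(1/L)=\int_0^\infty\frac{1-e^{-u}}{u\,(u+e^{-u})}\,du$.
\item $\E[1/(1-L)]=\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) The integral in~\eqref{eq:L} is finite by the bounds on $k$. By~\eqref{eq:r} it exceeds the Frullani integral $\int_0^\infty(e^{\Gamma_1s}-1)e^{-\Gamma_2s}\,ds/s=\ln(\Gamma_2/(\Gamma_2-\Gamma_1))$.

(2) Given $\Gamma_2,\Gamma_3,\dots$, the point $\Gamma_1$ is uniform on $(0,\Gamma_2)$. On this interval $\ln(1/L)$ is a continuous and strictly increasing function of $\Gamma_1$. It tends to $0$ at the left end by dominated convergence, and to $\infty$ at the right end by (1).

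(3) Given $\Gamma_1=x$, the other points form a Poisson process on $(x,\infty)$, so $r(s)$ has conditional expectation $1-\exp(-e^{-xs}/s)$. Substituting $u=xs$ and $v=1/s$ gives
\begin{align*}
\E\ln(1/L)&=\int_0^\infty\!\!\int_0^\infty e^{-uv}(e^u-1)\bigl(1-e^{-ve^{-u}}\bigr)\,dv\,du\\
&=\int_0^\infty(e^u-1)\Bigl(\frac1u-\frac1{u+e^{-u}}\Bigr)du,
\end{align*}
which is the stated integral.

(4) If $\Gamma_1\le\Gamma_2/2$, then $e^{\Gamma_1s}-1\le\Gamma_1se^{\Gamma_2s/2}$, so $1-L\le\ln(1/L)\le2C\Gamma_1/\Gamma_2$. Now use again that $\Gamma_1$ is conditionally uniform.
\end{proof}
Numerically the integral in (3) is about $1.50$. By Jensen's inequality, and because $\Gamma_1/\Gamma_2$ is uniform on $(0,1)$, the mean of $L$ lies between about $0.22$ and $1/2$.

\section{The slowest secrets}\label{sec:slow}

This section is only about the classical process. For a non-empty set $T$ of secrets, let $U_T(t)$ be the set of agents who know at least one of them at time $t$, and let $Y_T(t):=|U_T(t)|$. For a single secret $c$ we write $U_c$ and $Y_c$. Whatever the earlier calls were, $Y_T$ jumps from $i$ to $i+1$ at rate
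\[ \lambda_i:=\frac{i(n-i)}{n-1}. \]

\subsection{Ranking the secrets}

\begin{lemma}\label{lem:tail}
For every secret $c$, every $t\ge0$ and $0\le m\le n/2$ we have $\Prob(Y_c(t)\le m)\le2me^{-t}$.
\end{lemma}
\begin{proof}
We may assume that $m$ is a positive integer. The event is that $\tau_1+\dots+\tau_m>t$, for independent exponential variables $\tau_i$ with rates $\lambda_i$. As $\lambda_1=1$, conditioning on $\tau_2,\dots,\tau_m$ bounds its probability by
\[ e^{-t}\,\E e^{\tau_2+\dots+\tau_m}=e^{-t}\prod_{i=2}^m\frac{i(n-i)}{(i-1)(n-i-1)}=e^{-t}\,\frac{m(n-2)}{n-m-1}\le2me^{-t}.\qedhere \]
\end{proof}

Put $t_*:=\frac54\ln n$. The \emph{weight} of a secret $c$ is $W(c):=Y_c(t_*)/n^{1/4}$. We rank the secrets by increasing weight, with a fixed rule for ties, and write $W_1\le W_2\le\cdots$ for their weights.

\begin{lemma}\label{lem:poisson}
For every fixed $K$, the vector $(W_1,\dots,W_K)$ converges in distribution to $(\Gamma_1,\dots,\Gamma_K)$. With probability tending to one, the sets $U_c(t_*)$ of the first $K$ secrets are pairwise disjoint.
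\end{lemma}
\begin{proof}
Fix a set $T$ of $d$ secrets $c_1,\dots,c_d$, and let $m$ be an integer of order $n^{1/4}$. Suppose that the sets $U_{c_i}$ are disjoint, with sizes $y_i$ that sum to $y$. Then the $i$th set gains an agent from outside their union at rate $y_i(n-y)/(n-1)$, and disjointness is lost, for good, at rate at most $y^2/(n-1)$.

Compare this with $d$ independent Yule processes started at $1$, in which $y_i$ increases at rate $y_i$. Take a trajectory of sizes on $[0,t_*]$ that ends with $y\le m$. It has at most $m$ jumps. The rate of each jump differs from the Yule rate by a factor $1+O(m/n)$, and the total rate of leaving a state differs by $O(m^2/n)$. So the density of following this trajectory with disjoint sets is $1+O(m^2t_*/n)=1+o(1)$ times its Yule density, uniformly. A Yule process has size $y_i$ at time $t$ with probability $e^{-t}(1-e^{-t})^{y_i-1}$. Hence, uniformly over positive integers with $y_1+\dots+y_d\le m$,
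\begin{equation}\label{eq:disjoint}
\Prob\bigl(\text{the }U_{c_i}(t_*)\text{ are disjoint and have sizes }y_i\bigr)=(1+o(1))\,e^{-dt_*}.
\end{equation}
The same comparison, between $Y_T$ and the sum of the Yule processes, gives $\Prob(Y_T(t_*)\le m)=(1+o(1))\binom md e^{-dt_*}$. Subtracting the sum of~\eqref{eq:disjoint} over its $\binom md$ cases leaves
\begin{equation}\label{eq:overlap}
\Prob\bigl(Y_T(t_*)\le m\text{ and the }U_{c_i}(t_*)\text{ are not disjoint}\bigr)=o(n^{-d}).
\end{equation}

By~\eqref{eq:disjoint} and~\eqref{eq:overlap}, for bounded intervals $J_1,\dots,J_d\subseteq[0,\infty)$ the probability that $W(c_i)\in J_i$ for all $i$ is $(|J_1|\cdots|J_d|+o(1))\,n^{-d}$. So the joint factorial moments of the numbers of weights in disjoint intervals converge to those of a Poisson process of rate one. This proves the first claim. By~\eqref{eq:overlap} with $d=2$, for fixed $w$ the expected number of pairs of secrets with weights at most $w$ and overlapping sets tends to zero. As $W_K$ is bounded in probability, the second claim follows.
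\end{proof}

From now on we name the secrets $1,\dots,n$ by their rank. Missing sets are then finite sets of positive integers, and $M,M',M''$ range over all such sets. We write $[K]:=\{1,\dots,K\}$.

By Skorokhod's representation theorem we can realize the weights, for all $n$, on one probability space with $\Gamma$, such that $W_j\to\Gamma_j$ almost surely for each $j$. For each $n$ we then draw the execution up to time $t_*$ conditionally on its weights. We draw the later calls and coin tosses independently of all this, and thus also of $\Gamma$. Convergence in probability will refer to this space.

\subsection{The distribution of missing sets}

For $s>0$, consider the random set that contains each $j$ independently with probability $e^{-\Gamma_js}$. It is finite almost surely. Its distribution $\pi_s$, and the Laplace transform of that, are
\[ \pi_s(M):=\prod_{j\in M}e^{-\Gamma_js}\prod_{j\notin M}\bigl(1-e^{-\Gamma_js}\bigr),\qquad f_M(g):=\int_0^\infty e^{-gs}\pi_s(M)\,ds. \]
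For $g>0$ the numbers $gf_M(g)$ sum to one. Put $t_g:=2\ln n-\ln g$.

\begin{proposition}\label{prop:profile}
Fix $g>0$, and let $C_M$ be the fraction of agents with missing set $M$ at time $t_g$ in the classical process. Then $\sum_M|C_M-gf_M(g)|\to0$ in probability.
\end{proposition}
\begin{proof}
First fix a non-empty finite set $T$, and let $\Gamma_T:=\sum_{j\in T}\Gamma_j$. By Lemma~\ref{lem:poisson}, the number $m:=Y_T(t_*)$ satisfies $m/n^{1/4}\to\Gamma_T$ in probability. Let $0<q<1$. Given $\Gamma$ and the calls up to $t_*$, the further time that $Y_T$ needs to reach $(1-q)n$ is a sum of independent exponential variables. Its variance is $O(1/m)$ and its mean is
\[ \sum_{m\le i<(1-q)n}\frac1{\lambda_i}=\ln\frac{(1-q)n}{qm}+o(1)=\frac34\ln n+\ln\frac{1-q}{q\,\Gamma_T}+o(1). \]
We compare this with $t_g-t_*=\frac34\ln n-\ln g$, for $q$ on either side of $g/(g+\Gamma_T)$. This shows that, in probability,
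\[ \sum_{M\supseteq T}C_M=1-\frac{Y_T(t_g)}n\longrightarrow\frac g{g+\Gamma_T}=\sum_{M\supseteq T}gf_M(g). \]
By inclusion and exclusion, for each $K$ the distribution of $M\cap[K]$ under $(C_M)$ converges to that under $(gf_M(g))$. As the latter is a probability distribution on finite sets, it remains to show that
\begin{equation}\label{eq:tight}
\lim_{K\to\infty}\limsup_{n\to\infty}\ \E\sum_{M\not\subseteq[K]}C_M=0.
\end{equation}

Fix an agent $a$. Let $R$ consist of $a$ and all agents from whom a chain of calls at increasing times in $(t_*,t_g]$ leads to $a$. Then $a$ lacks the secret $c$ at time $t_g$ exactly if $R$ is disjoint from $U_c(t_*)$. The set $R$ is independent of the calls up to $t_*$, and given its size, $R\setminus\{a\}$ is uniformly distributed. By reversing time, $|R|$ has the distribution of $Y_a(t_g-t_*)$.

Let $\eta>0$. By Lemma~\ref{lem:tail}, for large $n$ we have $|R|-1\ge\eta n^{3/4}$ except with probability at most $3\eta g$. Given such a size and the calls up to $t_*$, agent $a$ lacks $c$ with probability at most $(1-Y_c(t_*)/n)^{|R|-1}\le e^{-\eta W(c)}$. Again by Lemma~\ref{lem:tail}, for $v\le n^{3/4}/2$ the expected number of weights at most $v$ is at most $2v$. So for any $w>0$,
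\[ \E\sum_{c:\,W(c)>w}e^{-\eta W(c)}\le\int_w^\infty2v\,\eta e^{-\eta v}\,dv+ne^{-\eta n^{3/4}/2}. \]
If $W_K>w$, then all secrets outside $[K]$ have weight above $w$. The upper limit over $n$ in~\eqref{eq:tight} is therefore at most
\[ 3\eta g+\int_w^\infty2v\,\eta e^{-\eta v}\,dv+\Prob(\Gamma_K\le w). \]
Choose $\eta$ small, then $w$ large, and then $K$ large.
\end{proof}

\section{The period in which experts hang up}\label{sec:fluid}

\subsection{The limit equation}

We return to the process of Definition~\ref{def:model}. Let $Z_M(t)$ be the number of agents who at time $t$ have missing set $M$ and are not engaged, divided by $n$. In particular $Z_\emptyset$ is the fraction of lingering experts. For a vector $z=(z_M)$ let $\|z\|:=\sum_M|z_M|$. For non-negative $z$ with $\|z\|\le1$ define
\begin{align*}
\Phi_M(z)&:=\sum_{M'\cap M''=M}z_{M'}z_{M''}-\|z\|\,z_M\qquad(M\ne\emptyset),\\
\Phi_\emptyset(z)&:=\theta\sum_{M'\ne\emptyset,\ M'\cap M''=\emptyset}z_{M'}z_{M''}-\|z\|\,z_\emptyset .
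\end{align*}
The sums are over ordered pairs. Thus $\Phi(z)=\sum_{M',M''}z_{M'}z_{M''}\,v(M',M'')$, where $v(M',M'')$ is the expected change in the indicator vector of an agent of type $M'$ in a call with an agent of type $M''$. Since $\|v(M',M'')\|\le2$, we have
\begin{equation}\label{eq:lip}
\|\Phi(z)\|\le2,\qquad\|\Phi(z)-\Phi(\tilde z)\|\le4\,\|z-\tilde z\|.
\end{equation}
By a \emph{solution} we mean a family of non-negative vectors $z(t)$ with $\|z(t)\|\le1$ that satisfies $\dot z=\Phi(z)$ in each coordinate. The next lemma is a version of the usual approximation of Markov chains by differential equations~\cite{kurtz,darling}. It is proved in Appendix~A.

\begin{lemma}\label{lem:stable}
Let $z$ be a deterministic solution on $[0,t]$, and let $\varepsilon>0$. If the process is started in a state with $\|Z(0)-z(0)\|\le\varepsilon$, then
\[ \E\|Z(t)-z(t)\|\le2\varepsilon e^{4t}+o(1) \]
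as $n\to\infty$, uniformly over such states.
\end{lemma}

\subsection{An exact solution}

In this subsection $\Gamma$ and $\theta$ are fixed, and constants may depend on them. For $M\ne\emptyset$ the integral $f_M(g)$ converges for all $g>-\Gamma_1$, and we will need these negative values of $g$. We write $x:=g+\Gamma_1$ throughout, and primes denote derivatives with respect to $g$.

\begin{definition}\label{def:solution}
For $g>-\Gamma_1$ let
\begin{align*}
H(g)&:=x\exp\Bigl(-\int_0^\infty e^{-xs}k(s)\,\frac{ds}s\Bigr),\\
y(g)&:=\theta\,H(g)^{-\theta}\int_g^\infty H(v)^{\theta-1}H''(v)\,dv,\\
h(g)&:=H(g)\exp\Bigl(-\int_g^\infty y(v)\,dv\Bigr).
\end{align*}
The vector $\zeta(g)$ has coordinates $\zeta_M:=hf_M$ for $M\ne\emptyset$, and $\zeta_\emptyset:=hy$. For $\theta<1$ let
\[ L_\theta:=L\exp\Bigl(-\int_{-\Gamma_1}^\infty y(g)\,dg\Bigr). \]
\end{definition}
The next two proofs show that these integrals converge. For $\theta=0$ we have $y=0$, $h=H$ and $L_0=L$. We call a function of $g$ \emph{negligible} if for every $m$ it is $O(g^{-m})$ as $g\to\infty$.

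\begin{lemma}\label{lem:solution}
The functions $f_\emptyset$, $y$ and $h-g$ are negligible. There is a decreasing bijection $\sigma:(-\Gamma_1,\infty)\to\Reals$ such that $\sigma(g)+\ln g$ is negligible and $z(\sigma(g)):=\zeta(g)$ defines a solution on $\Reals$.
\end{lemma}
\begin{proof}
Let $F:=\sum_{M\ne\emptyset}f_M$. From $1-\pi_s(\emptyset)=e^{-\Gamma_1s}(1+k(s))$ we get
\begin{equation}\label{eq:F}
F=\frac1x+\kappa=\frac{H'}H,\qquad\text{where }\kappa:=\int_0^\infty e^{-xs}k(s)\,ds.
\end{equation}
The intersection of independent sets with distributions $\pi_s$ and $\pi_t$ has distribution $\pi_{s+t}$. This is what makes the equation solvable, for it gives, when $M\ne\emptyset$,
\begin{equation}\label{eq:conv}
\sum_{M'\cap M''=M}f_{M'}f_{M''}=\int_0^\infty\!\!\int_0^\infty e^{-g(s+t)}\pi_{s+t}(M)\,ds\,dt=-f_M'.
\end{equation}
Let $D$ be the sum of $f_{M'}f_{M''}$ over all ordered pairs of disjoint non-empty sets. Clearly $D>0$. Summing~\eqref{eq:conv} over $M\neq\emptyset$ gives
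\begin{equation}\label{eq:D}
D=F^2+F'=H''/H.
\end{equation}

For every $m$ we have $\pi_s(\emptyset)\le\Gamma_1\cdots\Gamma_m\,s^m$. So $f_\emptyset$ and $f_\emptyset'$ are negligible. For $g>0$ we have $F=1/g-f_\emptyset$, and hence $D=f_\emptyset^2-2f_\emptyset/g-f_\emptyset'$ is negligible. Also $H/g\to1$ and $(\ln(H/g))'=-f_\emptyset$, so $H-g$ is negligible. It follows that $y=\theta H^{-\theta}\int_g^\infty H^\theta D$ is finite, non-negative and negligible, and that $h-g$ is negligible.

By~\eqref{eq:F}, \eqref{eq:D} and Definition~\ref{def:solution},
\[ y'=-\theta(D+Fy),\qquad h'=h(F+y)=\|\zeta\|. \]
Therefore $h''=h\bigl((1-\theta)D+(2-\theta)Fy+y^2\bigr)\ge0$. As $h(F+y)\to1$ for $g\to\infty$, we obtain $\|\zeta\|\le1$. Using~\eqref{eq:conv} we find
\begin{align*}
-h\,\zeta_M'&=-h^2f_M'-\|\zeta\|\,\zeta_M=\Phi_M(\zeta)\qquad(M\ne\emptyset),\\
-h\,\zeta_\emptyset'&=\theta h^2(D+Fy)-\|\zeta\|\,\zeta_\emptyset=\Phi_\emptyset(\zeta).
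\end{align*}
Since $1/h-1/g$ is negligible, $-1/h$ has a primitive $\sigma$ for which $\sigma(g)+\ln g$ is negligible. As $0<h\le H\le x$, the function $\sigma$ is decreasing and tends to $\infty$ as $x\to0$. So it is a bijection onto $\Reals$, and the last display says that $\dot z=\Phi(z)$.
\end{proof}

From now on $z$ denotes this solution. We split its mass into three parts:
\[ \gamma(u):=z_{\{1\}}(u),\qquad\beta(u):=\sum_{M\ne\emptyset,\{1\}}z_M(u),\qquad\iota(u):=z_\emptyset(u). \]

\begin{lemma}\label{lem:end}
Let $u\to\infty$.
\begin{enumerate}
\item If $\theta<1$, then $0<L_\theta\le L$, and $\gamma\to L_\theta$, $\beta\to0$ and $\iota\to0$.
\item If $\theta=1$, then $\iota(u)>0$ for all $u$, and $\gamma/\iota\to L/(1-L)$ and $\beta/\iota\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The limit $u\to\infty$ corresponds to $x\to0$. By the bounds on $k$, both $\kappa$ and $\kappa'$ are bounded. So $xF\to1$ and $D=2\kappa/x+\kappa^2+\kappa'=O(1/x)$. By~\eqref{eq:r}, the difference $F-f_{\{1\}}=\int_0^\infty e^{-gs}r(s)\,ds$ is bounded, so also $xf_{\{1\}}\to1$. Finally, $H/x\to L$.

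(1) If $\theta>0$, then $H^\theta D=O(x^{\theta-1})$ is integrable at $x=0$, so $y=O(x^{-\theta})$. This also holds for $\theta=0$. Hence $y$ is integrable, $0<L_\theta\le L$, and $h/x\to L_\theta$. We get $\gamma=hf_{\{1\}}\to L_\theta$, $\beta=O(x)$ and $\iota=O(x^{1-\theta})$.

(2) We have $y>0$ because $D>0$. The derivative $H'=HF$ tends to $1$ as $g\to\infty$ and to $L$ as $x\to0$. So $y=(1-H')/H$ and $xy\to(1-L)/L$. Now use that $\gamma/\iota=f_{\{1\}}/y$ and $\beta/\iota=(F-f_{\{1\}})/y$.
\end{proof}

\subsection{The process follows the solution}

Proposition~\ref{prop:profile} ignores that experts hang up. At time $t_g$ this causes a small error, which Lemma~\ref{lem:stable} allows to grow by a power of $g$. As the error is negligible, this does no harm.

\begin{proposition}\label{prop:fluid}
For every fixed $u\in\Reals$ we have $\E\|Z(2\ln n+u)-z(u)\|\to0$.
\end{proposition}
\begin{proof}
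Fix $g>e^{-u}$. Let $\varphi$ be the vector with $\varphi_M:=gf_M(g)$ for $M\ne\emptyset$ and $\varphi_\emptyset:=0$. By Lemma~\ref{lem:couple}, the vector $Z(t_g)$ consists of the classical fractions $C_M$ with $M\ne\emptyset$, plus a non-negative vector of mass at most $C_\emptyset$. So by Proposition~\ref{prop:profile}, $\|Z(t_g)-\varphi\|$ is at most $gf_\emptyset(g)$ plus a term that tends to zero in probability. Further, $\|\varphi-\zeta(g)\|=|h-g|F+hy$, and $\|\zeta(g)-z(-\ln g)\|\le2|\sigma(g)+\ln g|$ by~\eqref{eq:lip}. Put
\[ \varepsilon(g):=2gf_\emptyset+|h-g|F+hy+2|\sigma+\ln g|. \]
As $f_\emptyset>0$, with probability tending to one $\|Z(t_g)-z(-\ln g)\|\le\varepsilon(g)$.

Condition on $\Gamma$ and on the execution up to $t_g$, and apply Lemma~\ref{lem:stable} for a duration of $u+\ln g$. The distance is always at most $2$, so by dominated convergence
\[ \limsup_{n\to\infty}\E\|Z(2\ln n+u)-z(u)\|\le\E\min\bigl\{2,\ 2e^{4u}g^4\varepsilon(g)\bigr\}. \]
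By Lemma~\ref{lem:solution}, $\varepsilon$ is almost surely negligible. So the right-hand side tends to zero as $g\to\infty$.
\end{proof}

\section{Results for the protocol ANY}\label{sec:results}

It remains to pass from time $2\ln n+u$ to the final state. Let $G$ be the number of agents with missing set $\{1\}$, let $B$ be the number of other non-experts, and let $I$ be the number of lingering experts. We use the same letters for these three groups. Table~\ref{tab:calls} lists all calls that can affect the three numbers.

\begin{table}[H]
\centering
\begin{tabular}{llcccc}
\toprule
call & missing set & change & change & lingering experts & new\\
between & afterwards & in $G$ & in $B$ & who hang up & experts\\
\midrule
$G$, $I$ & $\emptyset$ & $-1$ & $0$ & $1$ & $1$\\
$B$, $I$ & $\emptyset$ & $0$ & $-1$ & $1$ & $1$\\
$I$, $I$ & $\emptyset$ & $0$ & $0$ & $2$ & $0$\\
$G$, $B$ & $\emptyset$ & $-1$ & $-1$ & $0$ & $2$\\
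$G$, $B$ & $\{1\}$ & $+1$ & $-1$ & $0$ & $0$\\
$B$, $B$ & $\emptyset$ & $0$ & $-2$ & $0$ & $2$\\
$B$, $B$ & $\{1\}$ & $+2$ & $-2$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{Effects of calls. Each new expert joins $I$ with probability $\theta$.}\label{tab:calls}
\end{table}

\subsection{Experts who may hang up at once}

\begin{theorem}\label{thm:fraction}
Fix $0\le\theta<1$, and consider a random execution of $\ANY$ with engaged experts. As $n\to\infty$, the stranded fraction $X_n/n$ converges in distribution to $L_\theta$, which almost surely lies in $(0,1)$. For $\theta=0$ the limit is the variable $L$ of~\eqref{eq:L}. With probability tending to one there are stranded agents, and there is a single secret that is the only one that each of them lacks.
\end{theorem}
\begin{proof}
Consider $S:=(1-\theta)G-2B-I$. Its expected changes in the seven rows of Table~\ref{tab:calls} are
\[ 0,\quad3-\theta,\quad2,\quad1-\theta,\quad3-\theta,\quad4-2\theta,\quad6-2\theta. \]
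So $S$ is a bounded submartingale. Let $G_\infty$ be the value of $G$ in the final state. Starting from a state with values $G,B,I$, we get $(1-\theta)\,\E G_\infty\ge S$. Therefore
\[ G_\infty\le X_n\le G+B,\qquad\E[G+B-G_\infty]\le B+\frac{2B+I}{1-\theta}. \]
Apply this to the state at time $2\ln n+u$. By Proposition~\ref{prop:fluid}, the upper limits of $\E|X_n/n-L_\theta|$ and of $\E|G_\infty/n-L_\theta|$ are both at most
\[ \E\Bigl[\,|\gamma(u)+\beta(u)-L_\theta|+\beta(u)+\frac{2\beta(u)+\iota(u)}{1-\theta}\Bigr]. \]
This tends to zero as $u\to\infty$, by Lemma~\ref{lem:end} and dominated convergence. So $X_n/n$ and $G_\infty/n$ both converge to $L_\theta$ in probability, and $0<L_\theta\le L<1$. In particular $G_\infty>0$ with probability tending to one. All stranded agents have the same missing set, which must then be $\{1\}$.
\end{proof}

The proof also identifies the secret that is lost. With probability tending to one it is the secret that is known to the fewest agents at time $\frac54\ln n$ in the classical process.

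\subsection{Experts who take one more call}

Now let $\theta=1$. By Table~\ref{tab:calls} the number $I$ is always even, so it is zero in the final state. Put $N:=G+B$. There are three ways in which $(N,I)$ can change. A call between a non-expert and a lingering expert leads to $(N-1,I)$. A call between two lingering experts leads to $(N,I-2)$. A call that turns two non-experts into experts leads to $(N-2,I+2)$.

Let $X^*(N,I)$ be the final value of $N$ in the chain that makes only the first two kinds of step. To find its distribution we embed the chain in independent death processes, a standard device for urn models~\cite{kingman}.

\begin{lemma}\label{lem:urn}
For even $I>0$, the variable $X^*(N,I)$ is binomial with $N$ trials and a random success probability $V$ that has distribution $\mathrm{Beta}(\frac12,\frac I2)$. For all even $I\ge0$ its mean is $N/(I+1)$, and it is stochastically increasing in $N$ and decreasing in $I$.
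\end{lemma}
\begin{proof}
While $I>0$, the two steps have odds $NI:\binom I2$, that is, $N:\frac{I-1}2$. We get the same chain if each non-expert is removed at rate one and, independently, $I$ drops by two at rate $(I-1)/2$. Let $\tau$ be the time at which $I$ reaches zero. Given $\tau$, each non-expert survives independently with probability $V:=e^{-\tau}$. This is a product of independent $\mathrm{Beta}(j-\frac12,1)$ variables for $j=1,\dots,I/2$, so its distribution is $\mathrm{Beta}(\frac12,\frac I2)$ and its mean is $1/(I+1)$. For $I=0$ we have $V=1$. Monotonicity follows from this description.
\end{proof}

Calls of the third kind need an agent from $B$. A few such calls near the end could change the outcome, so an error bound of size $o(n)$ is now too weak. The next lemma bounds the probability of any error.

\begin{lemma}\label{lem:compare}
Let $\theta=1$, and start from a state with values $G,B,I$, where $I$ is even. Then $X_n$ and $X^*:=X^*(G+B,I)$ can be coupled so that
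\[ \Prob(X_n\ne X^*)\le\frac{G+B}{I+1}-\frac{G-B}{I+2B+1}. \]
\end{lemma}
\begin{proof}
Let $\psi$ be an increasing function, and consider $\E\psi(X^*(N,I))$ as a function of the current state. The first two kinds of step together give it zero drift, by the definition of $X^*$. The third kind cannot increase it, by Lemma~\ref{lem:urn}. So it is a bounded supermartingale, and its final value is $\psi(X_n)$. Hence $X_n$ is stochastically at most $X^*$, and we can couple them with $X_n\le X^*$. As both are integers,
\[ \Prob(X_n\ne X^*)\le\E X^*-\E X_n=\frac{G+B}{I+1}-\E X_n. \]

To bound $\E X_n$ from below, let $\Delta:=G-B$ and $J:=I+2B+1$. We claim that $\Psi:=\max\{\Delta,0\}/J$ is a submartingale. If $\Delta\le0$, then $\Psi$ cannot decrease, so assume $\Delta\ge1$. The last four rows of Table~\ref{tab:calls} change $(\Delta,J)$ by $(0,0)$, $(2,-2)$, $(2,-2)$ and $(4,-4)$, and none of these decreases $\Psi$. The first three rows change $(\Delta,J)$ by $(-1,0)$, $(1,-2)$ and $(0,-2)$. They apply to $GI$, $BI$ and $\binom I2$ pairs of agents, and we may assume that $I\ge2$. Since $I-1+2B=J-2$, the changes in $\Psi$ summed over these pairs are
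\[ -\frac{GI}J+\frac{BI}{J-2}+\Bigl(BI+\binom I2\Bigr)\frac{2\Delta}{J(J-2)}=\frac{BI}{J-2}-\frac{BI}J\ge0. \]
This proves the claim. The final value of $\Psi$ is at most $X_n$, so $\E X_n\ge\Delta/J$.
\end{proof}

\begin{theorem}\label{thm:onemore}
Let $\theta=1$, and consider a random execution of $\ANY$ with engaged experts. As $n\to\infty$, the number $X_n$ of stranded agents converges in distribution to a Poisson variable with random mean $\xi^2L/(1-L)$, where $\xi$ is standard normal and independent of $L$. Equivalently, for $0\le w\le1$,
\[ \E w^{X_n}\longrightarrow\E\sqrt{\frac{1-L}{1+L-2Lw}}. \]
\end{theorem}
\begin{proof}
The variable $V$ of Lemma~\ref{lem:urn} can be written as $\xi^2/(\xi^2+\chi^2_I)$, with an independent chi-squared variable with $I$ degrees of freedom. So if $N,I\to\infty$ with $N/I\to\rho$, then $NV$ converges in distribution to $\rho\xi^2$, and
\[ \E w^{X^*(N,I)}=\E\bigl(1-(1-w)V\bigr)^N\longrightarrow\E e^{-(1-w)\rho\xi^2}=\bigl(1+2(1-w)\rho\bigr)^{-1/2}. \]
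Apply Lemma~\ref{lem:compare} to the state at time $2\ln n+u$. By Proposition~\ref{prop:fluid}, $(G,B,I)/n$ converges in probability to $(\gamma,\beta,\iota)$, evaluated at $u$, and $\iota>0$. Hence
\[ \limsup_{n\to\infty}\Bigl|\E w^{X_n}-\E\Bigl(1+2(1-w)\frac{\gamma+\beta}\iota\Bigr)^{-1/2}\Bigr|\le\E\min\Bigl\{1,\ \frac{\gamma+\beta}\iota-\frac{\gamma-\beta}{\iota+2\beta}\Bigr\}. \]
As $u\to\infty$, both fractions on the right tend to $L/(1-L)$ by Lemma~\ref{lem:end}. By dominated convergence $\E w^{X_n}$ tends to $\E(1+2(1-w)L/(1-L))^{-1/2}$. This equals the stated expression, and it is the generating function of the stated distribution.
\end{proof}

\begin{corollary}\label{cor:success}
For fixed $\theta<1$ the probability of success tends to $0$. For $\theta=1$ it tends to $\E\sqrt{(1-L)/(1+L)}$, which lies strictly between $\pi/2-1\approx0.57$ and $1$.
\end{corollary}
\begin{proof}
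The limits follow from Theorem~\ref{thm:fraction} and from Theorem~\ref{thm:onemore} with $w=0$. By Proposition~\ref{prop:L}, $L$ is positive and less than the uniform variable $1-\Gamma_1/\Gamma_2$. Finally, $\int_0^1\sqrt{(1-v)/(1+v)}\,dv=\pi/2-1$.
\end{proof}

So with one further call $X_n$ is bounded in probability. Its mean is not bounded, because the limit in Theorem~\ref{thm:onemore} has infinite mean by Proposition~\ref{prop:L}.

\section{Conclusion and further research}\label{sec:conclusion}

We asked how many agents are stranded in random gossip when experts hang up. The failure noticed in~\cite{superexperts} turns out to be the typical outcome in a large group: one secret is lost, and a random positive fraction of the agents never hears it. One further call by each expert reduces this to a number that is bounded in probability, and makes complete success more likely than not. Unlike the rule for super experts it does not guarantee success, but it also requires no knowledge about the other agents. Table~\ref{tab:overview} collects the results.

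\begin{table}[H]
\centering
\begin{tabular}{llll}
\toprule
further call & stranded agents & limit of $\Prob(X_n=0)$ & \\
\midrule
$\theta=0$ & $X_n/n\to L$ & $0$ & Theorem~\ref{thm:fraction}\\[0.3em]
$0<\theta<1$ & $X_n/n\to L_\theta$ & $0$ & Theorem~\ref{thm:fraction}\\[0.3em]
$\theta=1$ & $X_n\to\mathrm{Poisson}\bigl(\frac{\xi^2L}{1-L}\bigr)$ & $\E\sqrt{\frac{1-L}{1+L}}$ & Theorem~\ref{thm:onemore}\\
\bottomrule
\end{tabular}
\caption{Limits in distribution for random executions of $\ANY$ on the complete network.}\label{tab:overview}
\end{table}

Our proofs give no rate of convergence. In particular we do not know how fast the probability of success tends to zero for $\theta=0$ and even $n$, nor what happens when $\theta$ tends to one with $n$. We expect the same limits for the protocol $\CMO$, in which no pair calls twice, but we have not proved this. For $\LNS$, where agents only call those whose secret they lack, the owner of a rare secret is called unusually often, and a different analysis is needed. The same questions can be asked for networks that are not complete.

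\section*{Appendix A: The stability estimate}

We prove Lemma~\ref{lem:stable}. Let $\eta>0$, and choose $K$ such that the coordinates $M\not\subseteq[K]$ of $z(0)$ have total mass at most $\eta$. Call these coordinates \emph{outer} and the other $2^K$ coordinates \emph{inner}.

Missing sets only shrink, so the outer mass of $Z$ never increases. It is therefore always at most $\varepsilon+\eta$. If $M'\cap M''$ is outer, then so are $M'$ and $M''$. Hence, if $z$ has outer mass $\mu$, the outer coordinates of $\Phi(z)$ sum to at most $\mu^2-\|z\|\mu\le0$. So the outer mass of $z$ is always at most $\eta$. Together, the outer coordinates contribute at most $\varepsilon+2\eta$ to $\|Z-z\|$.

The drift of $Z$ is $1/(n(n-1))$ times the sum of the vectors $v(M',M'')$ over all ordered pairs of distinct agents who are not engaged. It differs from $\Phi(Z)$ by $O(1/n)$ in norm. Calls occur at total rate $n/2$, and each changes a coordinate by at most $2/n$. So for each inner $M$ and $s\le t$,
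\[ Z_M(s)=Z_M(0)+\int_0^s\Phi_M(Z(s'))\,ds'+O(t/n)+Q_M(s), \]
where $Q_M$ is a martingale that starts at zero and satisfies $\E Q_M(s)^2\le2t/n$.

Let $\delta(s):=\E\|Z(s)-z(s)\|$. Subtract the integral equation for $z_M$, sum over the inner coordinates, add the outer ones, and use~\eqref{eq:lip}. This gives
\[ \delta(s)\le2\varepsilon+2\eta+2^K\bigl(\sqrt{2t/n}+O(t/n)\bigr)+4\int_0^s\delta(s')\,ds'. \]
By Gr\"onwall's inequality, $\delta(t)\le(2\varepsilon+3\eta)e^{4t}$ for all $n$ above a bound that does not depend on the starting state. As $\eta$ was arbitrary, the lemma follows. \qed

\end{document}
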